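# Early Stopping without Validation Data: Cross-Validation along the Gradient Descent Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding when to stop gradient descent requires an estimate of its test error. For high-dimensional least squares, estimates computed from the training set are known to be consistent over a bounded training time, and their behavior on longer runs has been an open problem. We solve it for leave-one-out cross-validation and for a corrected generalized cross-validation. Our bounds hold for any covariance and any dimension, for non-Gaussian features and misspecified labels. They are uniform over step-size schedules and over training times up to $\exp(n^{1/4})$, where $n$ is the sample size. With noisy labels, at every iterate of bounded risk, both estimates are as accurate as an independent validation set of size $n$, up to logarithms. The resulting stopping rule matches the root excess risk of the best iterate within $\mathrm{polylog}(n)/\sqrt n$, which is optimal up to logarithms.

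## 1. Introduction

A model trained by gradient descent is often at its best long before training has converged. The training loss does not reveal this moment, so data are usually set aside to find it. Whether it can be found from the training set alone, and at what price, is a basic question even for least squares.

Stopping rules based on complexity measures or residuals attain optimal rates, or oracle inequalities up to constant factors (Raskutti et al., 2014; Blanchard et al., 2018; Celisse & Wahl, 2021). They typically use the noise level, and either assume regularity of the target or measure the error in sample. Hold-out is adaptive (Caponnetto & Yao, 2010), but it competes with a path trained on fewer data. For ridge regression, a sharper tool is generalized cross-validation (GCV). It is asymptotically optimal in fixed design (Li, 1986) and tracks the test error in high dimension (Patil et al., 2021; Misiakiewicz & Saeed, 2024).

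For gradient descent, the picture is incomplete. Patil et al. (2024) showed that ordinary GCV is inconsistent. They proved that leave-one-out is consistent when the dimension is proportional to $n$ and the sum of the step sizes is bounded. Bellec & Tan (2024) constructed a corrected estimate with error $C(T)/\sqrt n$ over $T$ steps, for linear models with well-conditioned Gaussian design. This construction has been extended to other losses and algorithms (Tan & Bellec, 2024; 2026). Tan & Bellec (2024) note that their proof gives a constant of order $T^T$, and they leave its improvement open. More recently, Lu et al. (2026) fit spectral filters by leave-one-out in the proportional regime. Cheng (2026) approximates the risk of gradient flow at growing times in terms of population quantities.

Bounded time is a serious restriction, because the best stopping time grows with $n$ when the covariance has a decaying spectrum. In that case even an error of $n^{-1/2}$ is not enough, since the best excess risk can be much smaller.

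In this article, we remove both limitations for least-squares gradient descent. Theorem 1 bounds the estimation error in terms of the variance and excess risk of the iterate, with no further dependence on the number of steps, the dimension or the covariance. Theorem 2 deduces an oracle inequality with leading constant one.

On the technical side, we write gradient descent as a contour integral of resolvents, as do Liao & Couillet (2018), using a sector-shaped contour similar to that of Li et al. (2024). We control leave-one-out sums by the argument of Bousquet et al. (2020). The main new ingredient is Proposition 1: for any covariance, a bound on the variance of ridge regression forces the resolvent to be regular. No deterministic equivalent or smallest singular value estimate is needed.

*Notations*: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\beta\|_\Sigma=\|\Sigma^{1/2}\beta\|$. The constants $c,C>0$ may change from line to line and depend only on the constants in the assumptions. We write $a\asymp b$ for $cb\le a\le Cb$.

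Section 2 defines the estimates and Section 3 relates them to ridge regression. The results are stated in Section 4 and discussed in Section 5. Section 6 concludes, and the remaining proofs are in the Supplementary Material.

## 2. Problem Statement

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, be independent copies of $(x,y)$, with $\Sigma=\mathbb E xx^\top$ invertible. Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$ and let $\mathbf y$ be the label vector. Put $S=X^\top X/n$ and $K=XX^\top/n$. Gradient descent starts at $\beta_0=0$ and iterates
$$\beta_{k+1}=\beta_k+\frac{\eta_k}{n}X^\top(\mathbf y-X\beta_k).$$
The training time is $t_k=\sum_{j<k}\eta_j$. With $r_k(s)=\prod_{j<k}(1-\eta_js)$ and $\varphi_k(s)=(1-r_k(s))/s$, we have $\beta_k=\varphi_k(S)X^\top\mathbf y/n$.

No linear model is assumed. Let $\beta_*=\Sigma^{-1}\mathbb E[xy]$ and $\varepsilon=y-x^\top\beta_*$. Conditionally on the training data, the test error of $\beta_k$ is
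$$R_k=\mathbb E\varepsilon^2+\mathcal E_k,\qquad \mathcal E_k=\|\beta_k-\beta_*\|_\Sigma^2 .$$

We study two estimates of $R_k$. A subscript $-i$ means that sample $i$ is removed, while the step sizes and the factor $1/n$ are kept. The leave-one-out estimate is
$$\hat R_k^{\rm loo}=\frac1n\sum_{i=1}^n(y_i-x_i^\top\beta_{k,-i})^2 .$$
The corrected GCV estimate is $\hat R_k^{\rm gcv}=\|G_k\mathbf y\|^2/n$, where
$$G_0=I,\qquad G_{k+1}=G_k-\eta_k\Big(KG_k-\frac{\operatorname{tr}(KG_k)}{n}I\Big).\tag{1}$$
After one eigendecomposition of $K$, this costs $O(n)$ operations per step. Expanding (1) gives $G_k=r_k(K)+\sum_{j<k}h_{kj}G_j$, with $h_{kj}=\frac{\eta_j}n\operatorname{tr}\big[K\prod_{j<l<k}(I-\eta_lK)\big]$. Thus $\hat R_k^{\rm gcv}$ is the estimate of Bellec & Tan (2024), specialized to gradient descent.

## 3. Preliminaries

In this section we suppose that $\|S\|\le L$ and $0<\eta_j\le(2-1/\kappa)/L$, for some $\kappa\ge1$.

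### 3.1 Ridge regression with a complex parameter

For $z\notin[0,L]$, put
$$Q(z)=(K-z)^{-1},\qquad m(z)=\tfrac1n\operatorname{tr}Q(z),\qquad \beta(z)=\tfrac1n(S-z)^{-1}X^\top\mathbf y .$$
Write $x_i=\Sigma^{1/2}\xi_i$ and $X=\Xi\Sigma^{1/2}$, and define
$$A(z)=\tfrac1n\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2},\qquad M(z)=A(z)\Xi^\top=\tfrac1n\Sigma^{1/2}X^\top Q(z).$$
Then $\Sigma^{1/2}\beta(z)=M(z)\mathbf y$. The variance of ridge regression with penalty $\lambda>0$, per unit of label noise, is
$$V(\lambda)=\|M(-\lambda)\|_F^2=\tfrac1n\operatorname{tr}\big[\Sigma S(S+\lambda)^{-2}\big].$$
It is nonincreasing, and $V(\lambda)\le4V(2\lambda)$. The Schur complement formula gives
$$\ell_i(z):=1+\xi_i^\top A_{-i}(z)\xi_i=\frac{-1}{zQ_{ii}(z)},\qquad e_i(z):=y_i-x_i^\top\beta_{-i}(z)=\frac{(Q(z)\mathbf y)_i}{Q_{ii}(z)} .\tag{2}$$
We also set $\hat e(z)=Q(z)\mathbf y/m(z)$. These quantities will be used on the sets
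$$\mathcal D(\lambda,c)=\{z:\ |z|\ge\lambda,\ \operatorname{dist}(z,[0,L])\ge c|z|\}.$$

**Lemma 1 (Comparison with a Real Penalty).** *For $z\in\mathcal D(\lambda/2,c)$, with constants depending only on $c$:*

1. $|\ell_i(z)|\asymp\ell_i(-|z|)$ *and* $\|Q(z)\|\le Cn|m(z)|$;
2. $\|A(z)\|_F\le C\|A(-|z|)\|_F$;
3. $M(z)=M(-\lambda)W$ *for a matrix $W$ with* $\|W\|\le C$.

*Proof.* For $s\in[0,L]$ we have $|s-z|\asymp s+|z|$. The segment $\{1-s/z\}$ starts at $1$ and stays at distance at least $c$ from the origin. It therefore subtends an angle of at most $\pi/2+\arccos c<\pi$. Hence, for every probability measure $\nu$ on $[0,L]$,
$$\Big|\int\frac{d\nu(s)}{s-z}\Big|\asymp\int\frac{d\nu(s)}{s+|z|}.$$
Applying this to $Q_{ii}$ and to $m$ proves item 1. For item 2, write $A(z)=BWB^\top$, where $BB^\top=A(-|z|)$ and $W=(S+|z|)(S-z)^{-1}$, and use Hölder's inequality for Schatten norms. For item 3, take $W=(K+\lambda)Q(z)$. ∎

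### 3.2 Gradient descent as a mixture of ridge estimators

**Lemma 2 (Contour Representation).** *There is $c_0=c_0(\kappa)\in(0,1)$ such that the following holds. If $\lambda\le1/t_k<2\lambda$, there is a complex measure $\mu$ on $\mathcal D(\lambda,c_0)$ with*
$$\int d\mu=1,\qquad\int e^{c_0|z|/\lambda}\,d|\mu|\le C,\tag{3}$$
*such that*
$$\beta_k=\int\beta(z)\,d\mu,\qquad y_i-x_i^\top\beta_{k,-i}=\int e_i(z)\,d\mu,\qquad G_k\mathbf y=\int\hat e(z)\,d\mu .$$

*Proof.* Let $L'=(2-\frac1{2\kappa})/\max_{j<k}\eta_j$, and define $\vartheta$ by $2\cos\vartheta=2-\frac1{4\kappa}$. Take $d\mu=r_k(z)\,dz/(2\pi iz)$ on the positively oriented boundary of
$$\{|z|<1/t_k\}\cup\{|z|<L',\ |\arg z|<\vartheta\}.$$
This contour encloses $[0,L]$ and lies in $\mathcal D(\lambda,c_0)$ for small $c_0$. On the inner arc, $|r_k|\le e$. Elsewhere, $|1-\eta_jz|^2\le1-\eta_j|z|/(4\kappa)$, so $|r_k(z)|\le e^{-t_k|z|/(8\kappa)}$. Together with $r_k(0)=1$, this gives (3).

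Cauchy's formula reads $r_k(s)=\int\frac z{z-s}d\mu$ on $[0,L]$. Hence $\varphi_k(s)=\int\frac{d\mu}{s-z}$, which proves the first two identities.

For the third, let $\mathcal B(G)=KG-\frac1n\operatorname{tr}(KG)I$ act on polynomials in $K$. This map is multiplication by $K$ followed by an orthogonal projection, so its spectrum lies in $[0,L]$. We have $G_k=r_k(\mathcal B)I$ and $(z-\mathcal B)Q(z)=zm(z)I$. Therefore
$$G_k=\int z(z-\mathcal B)^{-1}I\,d\mu=\int \frac{Q(z)}{m(z)}\,d\mu.\qquad∎$$

On $[0,L]$ we also have $|r_k(s)|\le e^{-ct_ks}$. With Lemma 2, this gives
$$\varphi_k(s)\asymp(s+1/t_k)^{-1}.\tag{4}$$
Thus $V_k:=V(1/t_k)$, with $V_0=0$, is the variance of $\beta_k$ per unit of noise, up to constant factors.

## 4. Risk Estimation and Early Stopping

We work under the following assumptions, for a fixed $\kappa\ge1$.

**Assumption 1 (Data).** The vector $\xi=\Sigma^{-1/2}x$ is centered. For all symmetric $B$ and all $s>0$,
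$$\mathbb P\big(|\xi^\top B\xi-\operatorname{tr}B|>\kappa(\sqrt s\|B\|_F+s\|B\|)\big)\le2e^{-s},\qquad\mathbb P(|y|>\kappa\sqrt s)\le2e^{-s}.$$

The first condition holds for independent sub-Gaussian coordinates (Rudelson & Vershynin, 2013) and under convex concentration (Adamczak, 2015). There is no condition on $p$, on the spectrum of $\Sigma$, or on how $y$ depends on $x$.

**Assumption 2 (Step Sizes).** A deterministic number $L$ satisfies $\mathbb P(\|S\|>L)\le e^{-\sqrt n}$. A run of $k_{\max}$ steps is called *admissible* if
$$0<\eta_j\le\frac{2-1/\kappa}{L},\qquad t_{k_{\max}}\operatorname{tr}\Sigma\le\exp(n^{1/4}).$$

By (8) below, $L=C(\|\Sigma\|+\operatorname{tr}\Sigma/n)$ is always a valid choice. Our statements hold for all admissible runs at once, so the step sizes may depend on the data. Below, $\hat R_k$ denotes either of the two estimates.

### 4.1 Risk estimation

Let $\hat R_*=\frac1n\sum_i\varepsilon_i^2$. This number is unknown, but it does not depend on $k$ and so does not affect the comparison of iterates.

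**Theorem 1 (Risk Estimation).** *Let Assumptions 1 and 2 hold. There are $C$ and $n_0$, depending only on $\kappa$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-10}$. For all admissible runs and all $k$ with $V_k\le\sqrt n$, we have $\mathcal E_k\le C(1+V_k)^2$ and*
$$|\hat R_k-\hat R_*-\mathcal E_k|\le(\log n)^C(1+V_k)^2\Big(\sqrt{\frac{\mathcal E_k+V_k}{n}}+\frac1n\Big).\tag{5}$$
*Moreover, $|\hat R_k-R_k|\le(\log n)^C(1+V_k)^3/\sqrt n$.*

### 4.2 Early stopping

When the labels are noisy, a large variance forces a large risk, and $V_k$ can be eliminated from the statement.

**Assumption 3 (Label Noise).** $\operatorname{Var}(y\mid x)\ge\sigma^2>0$ almost surely.

The stopping rule is as follows. Compute $\hat R_0,\hat R_1,\dots$ in order, and abandon the run as soon as $\hat R_k>n^{1/8}\hat R_0$. Return an index $\hat k$ minimizing $\hat R_k$ among those computed. The rule uses neither $\sigma$ nor $\Sigma$.

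**Theorem 2 (Early Stopping).** *Let Assumptions 1–3 hold and fix $B>0$. There are $C$ and $n_0$, depending only on $\kappa,\sigma,B$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-10}$. In every admissible run, each iterate with $\mathcal E_k\le B$ satisfies*
$$|\hat R_k-\hat R_*-\mathcal E_k|\le(\log n)^C\Big(\sqrt{\frac{\mathcal E_k}n}+\frac1n\Big),\tag{6}$$
*and the selected iterate satisfies*
$$\sqrt{\mathcal E_{\hat k}}\le\min_{0\le k\le k_{\max}}\sqrt{\mathcal E_k}+\frac{(\log n)^C}{\sqrt n}.\tag{7}$$

The minimum in (7) is over the realized path, trained on all $n$ samples. It includes the iterates that follow an abandonment. The case $p=n$ is not excluded.

## 5. Discussions

On an independent validation set of size $n$, the difference between the losses of $\beta_k$ and $\beta_*$ fluctuates on the scale $\sqrt{\mathcal E_k/n}$. By (6), the training set gives the same accuracy up to logarithms, down to excess risks of order $1/n$.

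**Remark 1 (Optimality).** No rule can achieve a remainder $o(n^{-1/2})$ in (7). Take $p=1$, with $x,\varepsilon$ independent standard Gaussians and $\beta_*\in\{0,n^{-1/2}\}$. Use steps $n^{-2}$ up to time $n$. Let $\mathcal A$ be the event that the least-squares estimate is at least $n^{-1/2}$.

Under $\beta_*=0$, the probability of $\mathcal A$ tends to $0.158\ldots$, and on $\mathcal A$ the other model has the larger likelihood. So, under one of the two models, with probability at least $0.07$ for large $n$, the event $\mathcal A$ occurs and the rule errs by at least $1/(2\sqrt n)$. Yet on $\mathcal A$, outside an event of vanishing probability, the path passes within $o(n^{-1/2})$ of both values of $\beta_*$.

### 5.1 The proportional regime

Let $s_{\min}$ be the smallest nonzero eigenvalue of $S$. Since $S$ has rank at most $n$,
$$V_k\le\|\Sigma\|\min\{t_k/4,\ 1/s_{\min}\}.$$
The error bound in Theorem 1 thus grows at most cubically with training time, even at $p=n$. For well-conditioned Gaussian features with $p/n$ bounded away from one, $\|\Sigma\|/s_{\min}$ is bounded with high probability. The error is then $\mathrm{polylog}(n)/\sqrt n$ along the whole run, with or without label noise.

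### 5.2 Vanishing excess risk

By (7), $\mathcal E_{\hat k}/\min_k\mathcal E_k\to1$ whenever $\min_k\mathcal E_k\gg(\log n)^{2C}/n$. This covers every rate $n^{-\gamma}$ with $\gamma<1$, including rates that ridge regression misses because it saturates. The proof passes through ridge estimators, but it never requires their bias to be small.

## 6. Conclusion

For least squares, gradient descent can be stopped from the training data at essentially no statistical cost, whatever the dimension and covariance. Our proof uses the linearity of the iteration and the decay of $r_k$ in a sector. It does not cover proximal steps, non-quadratic losses, or Nesterov's method with momentum tending to one. Weakening Assumption 1 to include general kernel features is another natural direction.

---

# Supplementary Material

## A. Proofs

### A.1 Conventions and concentration

Rescale so that $\operatorname{tr}\Sigma=1$. An event holds *with overwhelming probability* (w.o.p.) if, for every $a$, it fails with probability at most $\exp(-\log^an)$ for large $n$. We write $U\prec W$ if, for every $a$, there is $b$ such that $\mathbb P(|U|>W\log^bn)\le\exp(-\log^an)$ for large $n$. All such statements are uniform in $p,\Sigma,\lambda$ and $z$, and they survive union bounds over $\exp(C\log^3n)$ cases. A bound "on an event" is a bound after multiplication by its indicator.

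We use throughout that, w.o.p.,
$$\|\Sigma\|/2\le\|S\|\le L,\qquad \operatorname{tr}S\le2,\qquad \|\mathbf y\|^2/n+\hat R_*\le C.$$
Subsamples keep the factor $1/n$ and inherit the upper bounds. For a complex matrix $B$ independent of $\xi$, Assumption 1 gives $\xi^\top B\xi-\operatorname{tr}B\prec\|B\|_F$ and $\|B\xi\|\prec\|B\|_F$. It also implies that $\xi$ and $\varepsilon$ are sub-Gaussian.

Let $Z$ have $d$ independent rows distributed as $\xi^\top$. Fix $B\succeq0$ and a matrix $U$ with at most $c_1d$ orthonormal columns. For suitable $c_1<1\le C_0$, with probability at least $1-Ce^{-cd}$,
$$\big(\tfrac12\operatorname{tr}B-C_0d\|B\|\big)I\preceq ZBZ^\top\preceq\big(2\operatorname{tr}B+C_0d\|B\|\big)I,\tag{8}$$
$$\tfrac d2I\preceq U^\top Z^\top ZU\preceq2dI,\qquad\|BZ^\top\|_F^2\ge\tfrac d2\|B\|_F^2.\tag{9}$$
The bounds (9) follow from Theorem 4.6.1 of Vershynin (2018) and Bernstein's inequality.

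For (8), Assumption 1 controls the diagonal. For a unit vector $w$, decoupling and Gaussian comparison (Vershynin, 2018, Sections 6.1–6.2) bound $|\sum_{i\ne j}w_iw_j\xi_i^\top B\xi_j|$ by $C(\sqrt s\|B\|_F+s\|B\|)$, with probability at least $1-2e^{-s}$. Take $s=Cd$, use a $1/4$-net of the sphere, and apply $\|B\|_F^2\le\|B\|\operatorname{tr}B$. By restriction, (8) also holds when $Z$ has fewer than $d$ rows.

### A.2 The variance controls the resolvent

The next lemma splits a spectrum into a head and a tail, as in Bartlett et al. (2020). We will apply it to a block of samples, with the resolvent of the remaining samples in the role of the covariance.

**Lemma 3 (One Block).** *Fix $\Gamma\succ0$. Put $A=(\Gamma^{-1}+Z^\top Z)^{-1}$ and $u=1+\operatorname{tr}A$. There are $c_2,c_3>0$ such that, for large $d$, each of the following holds with probability at least $1-Ce^{-cd}$.*

*(a) If $Z$ has $d$ rows and $\|AZ^\top\|_F^2<c_2$, then $\|A\|\le14u/d$.*

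*(b) If $Z$ has at most $d$ rows and $\|A\|\le c_3u/d$, then*
$$\|\Gamma\|\le2\|A\|,\qquad u\le1+\operatorname{tr}\Gamma\le2u,\qquad\tfrac u4I\preceq I+Z\Gamma Z^\top\preceq CuI.$$

*Proof.* Let $\gamma_j$ and $\alpha_j$ be the decreasing eigenvalues of $\Gamma$ and $A$, padded with zeros. Since $\Gamma-A\succeq0$ has rank at most $d$, they interlace: $\gamma_{j+d}\le\alpha_j\le\gamma_j$.

If the columns of $U$ are leading eigenvectors of $\Gamma$, write $\Gamma=U\Lambda U^\top+\Gamma_t$ and $H=I+Z\Gamma_tZ^\top$. Block inversion gives
$$U^\top AU=(\Lambda^{-1}+U^\top Z^\top H^{-1}ZU)^{-1},\qquad AZ^\top=\Gamma Z^\top(I+Z\Gamma Z^\top)^{-1}.\tag{10}$$

(a) Let $h=\lfloor c_1d\rfloor$ and let $U$ have $\min(h,p)$ columns. Put $\gamma=\gamma_{h+1}$ and $\tau=1+\operatorname{tr}\Gamma_t$.

Suppose first that $\tau\le2C_0d\gamma$, so that $p>h$. By (8), $H\preceq5C_0d\gamma I$. By (9), the matrix $P=ZU\Lambda U^\top Z^\top$ has $h$ eigenvalues of size at least $d\gamma/2$. Hence
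$$ch\le\operatorname{tr}[P(P+H)^{-1}]=\operatorname{tr}[ZUU^\top AZ^\top]\le\sqrt{2dh}\,\|AZ^\top\|_F .$$
This contradicts the hypothesis when $c_2$ is small.

Therefore $\tau>2C_0d\gamma$, and (8) gives $H\preceq3\tau I$. By (9) and (10), $\|U^\top AU\|\le6\tau/d$. The complementary diagonal block of $A\preceq\Gamma$ has norm at most $\gamma\le\tau/d$. Since $A\succeq0$, it follows that $\|A\|\le7\tau/d$. Finally, interlacing gives $u\ge\tau-d\gamma\ge\tau/2$.

(b) Remove the $d$ leading eigenvalues of $\Gamma$. By interlacing, what remains has norm at most $\|A\|$ and trace at least $\operatorname{tr}A-d\|A\|$. For small $c_3$, (8) gives $H\succeq\frac u4I$. This lower bound persists if fewer eigenvalues are removed.

Apply (10) with $U=w$, the top eigenvector of $\Gamma$. Since $\|Zw\|^2\le Cd$ by (8),
$$\frac1{\|A\|}\le\frac1{w^\top Aw}\le\frac1{\gamma_1}+\frac{Cd}u\le\frac1{\gamma_1}+\frac1{2\|A\|}.$$
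Thus $\gamma_1\le2\|A\|$. Interlacing gives $\operatorname{tr}A\le\operatorname{tr}\Gamma\le\operatorname{tr}A+d\gamma_1$, and (8) gives the remaining upper bound. ∎

**Proposition 1 (Regularity from Variance).** *Take a sample of size $n-2$, $n-1$ or $n$. Fix $\lambda>0$ and $0<v=O(\sqrt n)$. Put $A=A(-\lambda)$, $u=1+\operatorname{tr}A$ and $\theta=\sqrt{v/n}$. On the event $V(\lambda)\le v$, w.o.p.,*
$$\|M(-\lambda)\|\le\frac{C(1+v)}{\sqrt n},\qquad\|A\|_F+\max_i\|A_{-i}\|_F\le C\theta u,\qquad u\le1+\operatorname{tr}A_{-i}\le2u .$$

*Proof.* We have $A=(\Xi^\top\Xi+n\lambda\Sigma^{-1})^{-1}$. For a block $J$ of samples, Lemma 3 applies conditionally, with $\Gamma=A_{-J}$ and $Z=\Xi_J$. The matrix $M_J=A\Xi_J^\top$ consists of the columns of $M(-\lambda)$ indexed by $J$.

Choose $d_1\asymp n/(1+v)$ so that the sample contains more than $v/c_2$ disjoint blocks of size $d_1$. Since $V(\lambda)\le v$, one of them has $\|M_J\|_F^2<c_2$. Lemma 3(a) gives $\|A\|\le14u/d_1$.

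Now put $d=\lfloor c_3d_1/14\rfloor$, and partition the sample into blocks of sizes between $d/3$ and $d$. Lemma 3(b) applies to each block. By (8) and (10),
$$\|M_J\|^2\le\frac C{u^2}\big(\operatorname{tr}A_{-J}^2+d\|A_{-J}\|^2\big)\le\frac Cd .$$
Summing over the blocks gives $\|M(-\lambda)\|^2\le Cn/d^2$, which is the first claim.

By (9), (10) and $A_{-J}\succeq A$, we also have $\|M_J\|_F^2\ge c|J|\,\|A\|_F^2/u^2$. Summing gives $\|A\|_F\le C\theta u$.

Lastly, apply Lemma 3(b) to each single row, with the same $d$. It gives the trace bound. With interlacing, it also gives $\|A_{-i}\|_F^2\le\|A\|_F^2+\|A_{-i}\|^2\le5\|A\|_F^2$.

We used $O(n)$ events, each failing with probability at most $Ce^{-c\sqrt n}$. ∎

### A.3 The effect of one sample

**Lemma 4 (Stability).** *Let $D'$ be a sample of size $n-2$ or $n-1$, and let $D=D'\cup\{(x,y)\}$ contain one further independent point. Primes refer to $D'$. Fix $\lambda>0$, $z\in\mathcal D(\lambda,c_0)$ and $1/n\le v=O(\sqrt n)$. On the event $\min\{V(\lambda),V'(\lambda)\}\le v$, both variances are at most $2v$ w.o.p., and*
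$$\sqrt{V(\lambda)}-\sqrt{V'(\lambda)}\prec\theta\sqrt{1+v},\qquad y-x^\top\beta'(z)\prec1+v,\qquad\|\beta(z)-\beta'(z)\|_\Sigma\prec(1+v)\theta .$$

*Proof.* Since the variance is monotone, Proposition 1 applies at the penalty $|z|$, either to $D$ or to $D'$. In both cases, $\|A'(-|z|)\|_F\le C\theta u'$, where $u'=1+\operatorname{tr}A'(-|z|)$. As $\theta=O(n^{-1/4})$, we get $1+\xi^\top A'(-|z|)\xi\asymp u'$ w.o.p. By Lemma 1,
$$a(z):=\frac{A'(z)\xi}{1+\xi^\top A'(z)\xi}\qquad\text{satisfies}\qquad\|a(z)\|\prec\theta .$$
The same bound holds at $z=-\lambda$. The Sherman–Morrison formula gives
$$M=[\,M'-a\,\xi^\top M',\ \ a\,],\qquad\Sigma^{1/2}(\beta-\beta')=a\,(y-x^\top\beta').$$
The first identity, at $-\lambda$, yields $\sqrt V-\sqrt{V'}\prec\theta(1+\sqrt{V'})$. This implies both claims about the variances.

Proposition 1 for $D'$ and Lemma 1 then give $\|\beta'(z)\|_\Sigma\le C(1+v)$. Since $x$ is independent of $D'$, the residual bound follows. The second identity gives the last claim. ∎

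### A.4 A fixed mixture

The following is the inequality of Bousquet et al. (2020), in an $L^q$ form as in Yuan & Li (2023).

**Lemma 5 (Leave-One-Out Sums).** *Let $g_1,\dots,g_n$ be functions of independent variables $Z_1,\dots,Z_n$, with $\mathbb E[g_i\mid Z_{-i}]=0$. Let $q\ge2$ and suppose that $\|g_i\|_{L^q}\le G$. Suppose also that resampling any $Z_j$, $j\ne i$, changes $g_i$ by at most $\Delta$ in $L^q$. Then*
$$\Big\|\frac1n\sum_ig_i\Big\|_{L^q}\le G\sqrt{q/n}+Cq\Delta\log n .$$

*Proof.* We use the bound $\|\sum d_j\|_{L^q}^2\le q\sum\|d_j\|_{L^q}^2$ for martingale differences (Rio, 2009). For $0\le l\le\lceil\log_2n\rceil$, split the indices into consecutive blocks of size $2^l$, the last possibly shorter. Let $g_i^l$ be the expectation of $g_i$ given $Z_i$ and the variables outside the block of $i$. Then $g_i^0=g_i$. At the top level, the $g_i^l$ are independent and centered, which gives the first term.

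Passing from $g_i^l$ to $g_i^{l+1}$ integrates out at most $2^l$ variables, so $\|g_i^l-g_i^{l+1}\|_{L^q}\le\Delta\sqrt{q2^l}$. Within one block of level $l$, these differences are independent and centered given the outside variables. Their sum therefore has norm at most $q2^l\Delta$. Summing over blocks and levels gives the second term. ∎

For a complex measure $\mu$, write $F^\mu=\operatorname{Re}\int F(z)\,d\mu$ and $\mathcal E^\mu=\|\beta^\mu-\beta_*\|_\Sigma^2$.

**Proposition 2 (A Fixed Mixture).** *Fix $\lambda>0$ and $1/n\le v=O(\sqrt n)$. Let $\mu$ be a deterministic measure of mass one and total variation at most $C$, supported on at most $n^C$ points of $\mathcal D(\lambda,c_0)$. On the event $V(\lambda)\le v$, we have $\mathcal E^\mu\le C(1+v)^2$ w.o.p. On the same event, for both $f=e^\mu$ and $f=\hat e^\mu$,*
$$\frac{\|f\|^2}n-\hat R_*-\mathcal E^\mu\prec(1+v)^2\sqrt{\frac{\mathcal E^\mu+v}n}.$$

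*Proof.* The bound on $\mathcal E^\mu$ follows from Proposition 1, Lemma 1 and $\|\beta_*\|_\Sigma^2\le\mathbb Ey^2$. Put $\delta=(1+v)\theta$, so that $1/n\le\delta\le1+v$.

*Leave-one-out.* Fix $\rho\in[1/n,n]$, and let $\Pi_\rho$ be the projection onto the ball of radius $\rho$. Let $\chi$ be the piecewise linear function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For a sample $D$, define
$$w(D)=\chi\Big(\sqrt{V_D(\lambda)/v}\Big)\,\Pi_\rho\big(\Sigma^{1/2}(\beta_D^\mu-\beta_*)\big),$$
with $w(D)=0$ if $\|S_D\|>L$.

Take $D,D'$ as in Lemma 4. Either both cutoffs vanish, or that lemma applies with $9v$ in place of $v$. Hence, with no restriction to an event,
$$\|w(D)-w(D')\|\prec\delta':=\delta+\rho\sqrt{(1+v)/n}.$$
The left side never exceeds $2n$. So, for $q$ any fixed power of $\log n$, its $L^q$ norm is at most $\delta'$ times a power of $\log n$.

Let $w_i$ be $w$ evaluated on the full sample without point $i$, and put
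$$g_i=(\varepsilon_i-\xi_i^\top w_i)^2-\varepsilon_i^2-\|w_i\|^2 .$$
Since $\mathbb E[\varepsilon\xi]=0$ and $\mathbb E\xi\xi^\top=I$, the variable $g_i$ is centered given the other points. Sub-Gaussianity gives $\|g_i\|_{L^q}\le Cq\rho(1+\rho)$.

Resampling point $j\ne i$ amounts to one deletion and one insertion. It changes $g_i$ in $L^q$ by at most $Cq(1+\rho)$ times the $L^q$ change of $w_i$. Lemma 5 and Markov's inequality therefore give
$$\frac1n\sum_ig_i\prec(1+\rho)\delta',\tag{11}$$
simultaneously for all dyadic $\rho\in[1/n,n]$.

Now work on the event $V(\lambda)\le v$. Lemma 4 gives $V_{-i}(\lambda)\le2v$ and $\|\beta_{-i}^\mu-\beta^\mu\|_\Sigma\prec\delta$. Take the smallest dyadic $\rho\ge1/n$ with $\rho\ge\max_i\|\beta^\mu_{-i}-\beta_*\|_\Sigma$. Then $\rho\prec\sqrt{\mathcal E^\mu}+\delta\prec1+v$, and neither truncation is active.

As $\mu$ has mass one, we get $\varepsilon_i-\xi_i^\top w_i=e_i^\mu$. Also $\|w_i\|^2-\mathcal E^\mu\prec(1+v)\delta$. Substituting into (11) proves the claim for $e^\mu$.

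*Corrected GCV.* Fix $z$ in the support of $\mu$ and let $u=1+\operatorname{tr}A(-|z|)$. Proposition 1 and Lemma 1 give $\|A_{-i}(z)\|_F\le C\theta u$ and $|\ell_i(z)|\asymp u$. Thus
$$\ell_i(z)-1-\operatorname{tr}A(z)=\big(\xi_i^\top A_{-i}(z)\xi_i-\operatorname{tr}A_{-i}(z)\big)+\frac{\xi_i^\top A_{-i}(z)^2\xi_i}{\ell_i(z)}\prec\theta u .$$
It follows that $\ell_i/\ell_j-1\prec\theta$ for all $i,j$. By (2), $Q_{ii}/m-1\prec\theta$.

Since $\hat e_i=e_iQ_{ii}/m$ and $e_i\prec1+v$, we obtain $\hat e_i^\mu-e_i^\mu\prec\delta$. Therefore $(\|\hat e^\mu\|^2-\|e^\mu\|^2)/n\prec(1+v)\delta$, which proves the claim for $\hat e^\mu$. ∎

### A.5 Proof of Theorem 1

**Lemma 6 (Discretization).** *For $\lambda>0$ and $N\ge2$, there is a deterministic set $\mathcal N(\lambda,N)$ of at most $e^{CN^3}$ measures with the following properties. Each has mass one, total variation at most $C$, and support consisting of at most $e^{CN}$ points of $\mathcal D(\lambda,c_0)$. For every $\mu$ on $\mathcal D(\lambda,c_0)$ satisfying (3), some $\mu'\in\mathcal N(\lambda,N)$ satisfies*
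$$\Big\|\int F\,d(\mu-\mu')\Big\|\le e^{-N}\sup_{\mathcal D(\lambda/2,c_0/2)}\|F\|$$
*for all vector-valued $F$ holomorphic on $\mathcal D(\lambda/2,c_0/2)$.*

*Proof.* Let $N'$ be an integer that is a large constant multiple of $N$, and normalize the supremum to one. Move the mass of $\mu$ outside $\{|z|\le N'\lambda\}$ to the point $-\lambda$. Then move all mass to a fixed net, of mesh $\lambda e^{-N'}$, of the region $\mathcal D(\lambda,c_0)\cap\{|z|\le N'\lambda\}$. By (3) and Cauchy's estimate, the integral changes by at most $Ce^{-cN'}$.

Partition this region into $O(\log N')$ cells, each within distance $c_0|z_a|/8$ of one of its points $z_a$. The disc of twice this radius around $z_a$ lies in $\mathcal D(\lambda/2,c_0/2)$. By Taylor expansion on these discs, $\int F\,d\mu$ is determined within $C2^{-N'}$ by the moments
$$\int_{\text{cell }a}\Big(\frac{4(z-z_a)}{c_0|z_a|}\Big)^jd\mu,\qquad 0\le j<N',$$
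rounded to precision $4^{-N'}$. There are $\exp(O(N'^2\log N'))$ patterns of rounded moments. Keep one discretized measure for each pattern that occurs. ∎

*Proof of Theorem 1.* Take $N=20\log n$. Apply Proposition 2 simultaneously to:

- all dyadic $\lambda\in[\frac12e^{-n^{1/4}},n^{10}]$;
- all dyadic $v\in[1/n,10\sqrt n]$;
- all measures in $\mathcal N(\lambda,N)$.

There are at most $\exp(C\log^3n)$ cases.

Consider an iterate with $t_k\ge n^{-10}$ and $V_k\le\sqrt n$. Choose $\lambda\le1/t_k<2\lambda$, and the smallest dyadic $v\ge V(\lambda)+1/n$. Then $v\asymp V_k+1/n$.

The functions $M(z)$, $\Sigma^{1/2}\beta(z)$, $e_i(z)$ and $\hat e(z)$ are holomorphic on $\mathcal D(\lambda/2,c_0/2)$. By Lemma 1, they are bounded there by $n^2$, in Frobenius norm for $M$. For $e_i$, this uses
$$|e_i(z)|\le|y_i|+C\|M_{-i}(-\lambda)^\top\xi_i\|\,\|\mathbf y\|$$
and $V_{-i}(\lambda)\le2v$.

By Lemmas 2 and 6, $\mathcal E_k$ and $\hat R_k$ differ by at most $n^{-10}$ from their counterparts for some $\mu'\in\mathcal N(\lambda,N)$. Proposition 2 now gives (5) and the bound on $\mathcal E_k$.

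If $0<t_k\le n^{-10}$, the contour lies in $\{|z|\ge n^{10}\}$, while $\operatorname{tr}S\le2$. Hence $\mathcal E_k$ and $\hat R_k$ are within $n^{-5}$ of their values at time zero. The claim for all these times, and for $k=0$, follows from the claim for any run at time $n^{-10}$.

The last assertion follows from (5) and Bernstein's inequality for $\hat R_*$. ∎

### A.6 Proof of Theorem 2

Constants may now also depend on $\sigma$ and $B$.

*Step 1: a lower bound for a fixed matrix.* For a matrix $M$ with singular values $s_j$, let $|M|_b^2=\sum_j\min(s_j,b)^2$. The function $|\cdot|_b$ is monotone in the singular values and $1$-Lipschitz for the Frobenius norm.

Condition on $X$, and let $\zeta=\mathbf y-\mathbb E[\mathbf y\mid X]$. Its coordinates are independent and centered, with variances at least $\sigma^2$. Apply Markov's inequality to $\mathbb E[e^{y_i^2/C}\mid x_i]$. Outside a set of $X$ of probability $n^{-11}$, all conditional sub-Gaussian norms are at most $C\sqrt{\log n}$.

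Let $M$ depend only on $X$. Choose a contraction $T$ such that $TM$ has singular values $\min(s_j,b)$. Let $P$ project orthogonally to the vector $T(M\mathbb E[\mathbf y\mid X]-\Sigma^{1/2}\beta_*)$. Then
$$\|M\mathbf y-\Sigma^{1/2}\beta_*\|^2\ge\|PTM\zeta\|^2 .$$
The right side has conditional mean at least $\sigma^2(|M|_b^2-b^2)$. By the Hanson–Wright inequality, it deviates from that mean by at most $C\log n\,(\sqrt s\,b|M|_b+sb^2)$, with probability at least $1-2e^{-s}$. So, for $s\ge1$, with this probability,
$$\|M\mathbf y-\Sigma^{1/2}\beta_*\|^2\ge\tfrac12\sigma^2|M|_b^2-Csb^2\log^2n .\tag{12}$$

*Step 2: variance forces risk.* Iterates with $t_k<n^{-10}$ have $V_k\le n^{-10}$ and can be ignored in this step. For the others, choose $\lambda$ as in the proof of Theorem 1. Write $\Sigma^{1/2}\beta_k=M_k\mathbf y$.

Let $\lambda'\ge\lambda$ be dyadic, with $V(\lambda')\le v$ for a dyadic $v=O(\sqrt n)$. By (4), $M_kM_k^\top\succeq cM(-\lambda')M(-\lambda')^\top$. With $b=C(1+v)/\sqrt n$, Proposition 1 then gives $|M_k|_b^2\ge cV(\lambda')$.

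Apply (12) to all $M^{\mu'}$ with $\mu'\in\mathcal N(\lambda,N)$, and to all dyadic $\lambda$ and $v$. Suppose that $s\gg N^3+\log n$ and that $M_k$ is within $n^{-10}$ of one of these matrices. Then
$$\mathcal E_k\ge cV(\lambda')-\frac{Cs(1+v)^2\log^2n}{n}.\tag{13}$$
We use this twice.

First take $N=20\log n$, $s=\log^4n$, $\lambda'=\lambda$ and $v\asymp V_k+1/n$. The approximation was checked in the proof of Theorem 1. Absorbing the term in $v^2$ gives
$$V_k\le C\mathcal E_k+(\log n)^C/n\qquad\text{whenever }V_k\le\sqrt n.\tag{14}$$

Next take $N=2n^{1/4}$ and $s=n^{4/5}$. Since $V(\lambda)\le1/(4n\lambda)\le e^{n^{1/4}}$, the approximation now holds for every iterate of every admissible run. If $V_k\ge v_0$ for a large constant $v_0$, some dyadic $\lambda'\ge\lambda$ has $v_0\le V(\lambda')\le4v_0$. Then (13) gives $\mathcal E_k\ge cv_0-o(1)$. Hence, for every constant $B'$, there is a constant $v_0$ such that
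$$\mathcal E_k\le B'\quad\Longrightarrow\quad V_k\le v_0.\tag{15}$$

Combining (5), (14) and (15) proves (6).

*Step 3: the stopping rule.* With overwhelming probability, $\sigma^2/2\le\hat R_0\le C$. Let $v_*=C_*n^{1/8}$, where $C_*$ is a large constant. By Theorem 1,
$$|\hat R_k-\hat R_*-\mathcal E_k|\le1\qquad\text{whenever }V_k\le4v_*.\tag{16}$$

We have $t_{k+1}\le2\max(t_k,2/L)$ and $V(L/2)\le4\|\Sigma\|/L\le8$. Therefore $V_{k+1}\le4\max(V_k,8)$. The first iterate with $V_k\ge v_*$, if there is one, thus has $V_k\le4v_*$. By (14) and (16), it satisfies $\hat R_k>n^{1/8}\hat R_0$ when $C_*$ is large. The run is abandoned no later than this, so (16) holds for every computed iterate.

Suppose that the run is abandoned at step $k$. Then $\mathcal E_k\ge cn^{1/8}$ by (16), and Theorem 1 gives $V_k\ge cn^{1/16}$. Since $V_k$ is nondecreasing, (15) shows that this iterate and all later ones have excess risk above $\mathcal E_0$. So a best iterate $k^*$ is always among those computed.

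By (16), $\mathcal E_{k^*}\le\mathcal E_{\hat k}\le\mathcal E_0+2\le C$. After enlarging $B$ if necessary, (6) applies to both $k^*$ and $\hat k$. With $\epsilon=(\log n)^C/\sqrt n$, the inequality $\hat R_{\hat k}\le\hat R_{k^*}$ gives
$$\mathcal E_{\hat k}-\epsilon\sqrt{\mathcal E_{\hat k}}\le\mathcal E_{k^*}+\epsilon\sqrt{\mathcal E_{k^*}}+2\epsilon^2 .$$
Completing the squares yields $\sqrt{\mathcal E_{\hat k}}\le\sqrt{\mathcal E_{k^*}}+3\epsilon$, which is (7). ∎
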